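# Chaos in the inexact SMD algorithm for lattice gauge theory at strong coupling

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Lattice gauge theory simulations based on the stochastic molecular dynamics (SMD) algorithm [1,2] forget their initial state in the statistical sense. As shown by Lüscher [3], the distribution of the fields has a unique limit if the step size is not too large. One may ask whether individual runs forget too. Do two simulations merge if they use the same random numbers but start from different gauge fields?

Merging seems most plausible when the friction is large and the inverse coupling $\beta$ is small. Particles whose momenta are refreshed often enough are observed to synchronize [4], and strong noise provably synchronizes many systems in flat space [5]. At small $\beta$, the Langevin dynamics of lattice gauge theory also contracts if the noise driving the second run is suitably rotated [6].

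On the other hand, the undamped molecular dynamics is numerically chaotic [2,7,8]. Since the action is not convex, differentiated simulations of gauge theories are moreover not expected to converge in general [9]. Positive Lyapunov exponents have been derived for other stochastic systems, such as weakly damped fluid models [10] and the high-energy evolution of QCD [11]. For the SMD algorithm the sign of the exponent does not appear to have been established.

This note treats the pure SU($N$) theory with Wilson action and the algorithm without accept-reject step. For any given friction and step size, and for sufficiently small $\beta>0$, the largest Lyapunov exponent is shown to be positive and of order $\beta^2$. The two runs almost surely do not merge. Neither the range of $\beta$ nor the bounds depend on the lattice size.

## 2. SMD algorithm

### 2.1 Update cycle

The lattice is four-dimensional and periodic, with at least three points in each direction. Links are labelled by $e$ and plaquettes by $P$. The graph distance $d(e,e')$ is such that different links on a common plaquette are neighbours.

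On $\mathfrak{su}(N)$ the scalar product is $(u,v)=-2\,\mathrm{tr}(uv)$, with norm $|u|$ and orthonormal basis $T^a$. For fields, $\|\cdot\|$ is the $\ell^2$ norm and $\|\cdot\|_\infty$ the maximum norm. The action and its derivative $\partial S=\beta f$ are

$$S=-\frac{\beta}{N}\sum_P\mathrm{Re\,tr}\,U_P,\qquad (u,f_e)=-\frac1N\sum_{P\ni e}\mathrm{Re\,tr}(uU_eW_{e,P}),\tag{2.1}$$

where $W_{e,P}$ is the staple that leads around $P$ from the end of $e$ to its beginning.

A cycle starts with the rotation

$$\pi\to c\pi+(1-c^2)^{1/2}\upsilon,\qquad c=\mathrm e^{-\gamma\epsilon},\tag{2.2}$$

where $\upsilon$ is a standard Gaussian field. The steps

$$\pi\to\pi-a_i\epsilon\,\partial S(U)\quad(0\le i\le m),\qquad U\to \mathrm e^{(t_{i+1}-t_i)\epsilon\pi}U\quad(0\le i<m)\tag{2.3}$$

are then applied in alternation. The integrator is taken to be consistent and reversible,

$$t_0=0,\qquad t_{m-i}=1-t_i,\qquad a_{m-i}=a_i,\qquad \sum_i a_i=1,\tag{2.4}$$

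and *the times $t_0,\dots,t_m$ are assumed to be distinct*. Negative steps and $a_0=0$ are allowed. The leapfrog integrator has $m=1$.

### 2.2 Statement of the result

At fixed random numbers, let $\mathcal J_n$ be the Jacobian matrix of the map defined by $n$ cycles.

**Theorem 2.1:** *Let $N\ge2$, $\epsilon>0$, $0<\gamma\le\infty$ and an integrator as above be given. There are positive constants $\beta_0,\kappa_-,\kappa_+$, independent of the lattice, such that for $0<\beta\le\beta_0$ and any initial state each of the following statements holds with probability 1.*

*(a) For a given non-zero variation $v$ of the initial gauge field,*

$$\kappa_-\beta^2\le\liminf_{n\to\infty}\frac1n\ln\|\mathcal J_nv\|\le\limsup_{n\to\infty}\frac1n\ln\|\mathcal J_nv\|\le\kappa_+\beta^2.\tag{2.5}$$

*The same bounds hold with $\|\mathcal J_n\|$ in place of $\|\mathcal J_nv\|$.*

*(b) The growth is visible in gauge-invariant quantities. The variations of the plaquettes induced by $v$ after $n$ cycles satisfy*

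$$\limsup_{n\to\infty}\frac1n\ln\max_P|\delta\,\mathrm{Re\,tr}\,U_P|\ge\kappa_-\beta^2.$$

*(c) Let a second run have the same random numbers and initial momenta, but a different initial gauge field. The fields $U,\tilde U$ after $n$ cycles then satisfy*

$$\limsup_{n\to\infty}\max_e\mathrm{dist}(U_e,\tilde U_e)\ge\beta^3,$$

*where* dist *is the geodesic distance on* SU($N$).

In the following, $C>0$ and $\theta\in(0,1)$ are constants that may change from line to line. They depend only on $N,\epsilon,\gamma$ and the integrator. The coupling $\beta$ is always assumed to be below a threshold that depends on these data only.

### 2.3 Linearized process

It is helpful to count time in steps, $m$ per cycle, and to merge the last momentum update of each cycle with the first one of the next. At the beginning of a cycle, set $p=\epsilon\pi+\beta\epsilon^2a_mf(U)$. The algorithm then becomes

$$p_{l+1}=c_lp_l+\epsilon(1-c_l^2)^{1/2}\upsilon_l-b_l\alpha_lf(U_l),\qquad U_{l+1}=\mathrm e^{\tau_lp_{l+1}}U_l,\tag{2.6}$$

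with $b_l=\beta$. The other coefficients have period $m$ and are given by

$$\tau_i=t_{i+1}-t_i,\qquad c_0=c,\qquad \alpha_0=\epsilon^2(a_0+ca_m),$$

and by $c_i=1$, $\alpha_i=\epsilon^2a_i$ for $0<i<m$.

Variations $\delta U=U\xi$ and $\delta p=\beta r$ evolve according to

$$r_{l+1}=c_lr_l-\alpha_lA(U_l)\xi_l,\qquad \xi_{l+1}=\xi_l+b_l\tau_lM_lr_{l+1},\tag{2.7}$$

where

$$A(U)\xi=\frac{\mathrm d}{\mathrm dt}f(U\mathrm e^{t\xi})\Big|_{t=0},\qquad M_l=\mathrm{Ad}(U_l^{-1})\int_0^1\mathrm dt\,\mathrm{Ad}(\mathrm e^{-t\tau_lp_{l+1}}).\tag{2.8}$$

The operator $A$ is bounded and has range 1. The operator $M_l$ acts link by link and has norm at most 1.

Equations (2.6),(2.7) define a Markov process $x_l=(p_l,U_l,\xi_l,r_l)$. It will also be considered with other couplings $b_l\in[0,\beta]$. The process with $b_l=0$ is referred to as *free*.

## 3. Bounds on the linearized process

### 3.1 Invariant cone

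The recursion (2.7) implies

$$|r_{l+1,e}|\le c_l|r_{l,e}|+C\sum_{d(e,e')\le1}|\xi_{l,e'}|,\qquad \big||\xi_{l+1,e}|-|\xi_{l,e}|\big|\le C\beta|r_{l+1,e}|.\tag{3.1}$$

Over one cycle, therefore,

$$\|r_m\|\le c\|r_0\|+C(\|\xi_0\|+\beta\|r_0\|),\qquad \big|\|\xi_m\|-\|\xi_0\|\big|\le C\beta(\|\xi_0\|+\|r_0\|).\tag{3.2}$$

A state will be called *admissible* if $\xi\ne0$ and $\|r\|\le R\|\xi\|$. The constant $R$ is chosen so large that $cR+2C\le R-1$, with $C$ as in (3.2), and that all non-zero variations with $\delta\pi=0$ are admissible.

At small $\beta$, admissibility is then preserved from cycle to cycle. Moreover, $\ln\|\xi\|$ changes by at most $C\beta$ per step.

### 3.2 Lyapunov function

On a large lattice some momenta are always large, and $\xi$ might concentrate near them. This possibility is controlled by the function

$$L(x)=\frac{1}{\|\xi\|^2}\sum_eq_ew_e^2,\qquad q_e=\sum_{e'}\frac{1+|p_{e'}|}{(1+d(e,e'))^5},\qquad w_e^2=|\xi_e|^2+\beta|r_e|^2.\tag{3.3}$$

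On admissible states, $1\le L\le C(1+\|p\|_\infty)$.

**Lemma 3.1:** *If $x_0$ is admissible, then $\mathbb E\,L(x_m)\le\frac12(1+c)L(x_0)+C$.*

*Proof:* By (3.1), the value of $w_e$ after one cycle is at most

$$\bar w_e=w_e+C\beta^{1/2}\sum_{d(e,e')\le m}w_{e'},$$

whatever the random numbers are. By (2.6), the expectation value of $q_e$ after the cycle is at most $cq_e+C$.

Since $q_e\le Cq_{e'}$ if $d(e,e')\le m$,

$$\sum_e(cq_e+C)\bar w_e^2\le(1+C\beta^{1/2})\sum_e(cq_e+C)w_e^2.$$

The lemma now follows from $\|\xi_m\|\ge(1-C\beta)\|\xi_0\|$ and $\sum_ew_e^2\le2\|\xi_0\|^2$. □

### 3.3 Dependence on the coupling

**Lemma 3.2:** *Let $1\le n\le\beta^{-1/2}$. The linear evolution (2.7) over at most $n$ steps has norm at most $Cn$.*

*Suppose further that $x_0$ is admissible, that $\|\xi_0\|=1$ and that each $b_l$ equals one of two parameters $b,b'\in[0,\beta]$. For $l\le n$, the derivatives of orders 1 to 3 of $p_l,U_l,\xi_l,r_l$ and $\ln\|\xi_l\|$ with respect to $b,b'$ are then bounded by $Cn^C$, for all values of the random numbers. The norm is $\|\cdot\|_\infty$ for $p_l,U_l$ and $\|\cdot\|$ for $\xi_l,r_l$.*

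*Proof:* One step of (2.7) increases $\|\xi\|+\|r\|/n$ at most by the factor

$$1+C/n+C\beta n\le1+2C/n.$$

This proves the first statement.

A derivative $(\partial p,\partial U)$ of any order satisfies the linearization of (2.6) with a source term. Since $\mathrm e^{\tau_lp_{l+1}}$ is unitary, the homogeneous part increases $\|\partial U\|_\infty+n\|\partial p\|_\infty$ at most by a factor $1+C/n$ per step. The source is a local polynomial in derivatives of lower order. Its coefficients are bounded, because all derivatives of the exponential function are bounded on $\mathfrak{su}(N)$ by Duhamel's formula. Induction over the order gives the bounds for $p$ and $U$.

The derivatives of $(\xi,r)$ satisfy (2.7) with sources obtained by applying local operators of norm at most $Cn^C$ to lower derivatives. A second induction bounds them. Finally, $\|\xi_l\|\ge\frac12$. □

## 4. The free process

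### 4.1 Convergence

In the free process the fields $(p_e,U_e)$ on different links evolve independently. At the cycle boundaries they have a stationary distribution in which $p_e$ is Gaussian with variance $\epsilon^2$ and $U_e$ is independent of $p_e$ and Haar distributed.

**Lemma 4.1:** *After $n$ free cycles starting from $(p_e,U_e)$, the distribution on the link $e$ is within total-variation distance $C(1+|p_e|)\theta^n$ of the stationary one.*

*Proof:* Harris' theorem (Theorem 1.2 in ref. [12]) yields such a bound under two conditions. The expectation value of $|p_e|$ after a transition must be at most $\varrho|p_e|+C$ for some $\varrho<1$. And on a sufficiently large sublevel set of $|p_e|$, the transition probability must dominate a fixed non-zero measure.

The first condition is evident. For the second, note that the exponential function maps a ball in $\mathfrak{su}(N)$ onto the group and does not increase distances. Starting from bounded momenta, one cycle thus produces a link variable whose distribution dominates a multiple of the Haar measure, even if the new momentum is restricted to this ball. After a second cycle the joint distribution dominates a multiple of the uniform measure on $\{|p_e|\le1\}\times\mathrm{SU}(N)$. The theorem thus applies to pairs of cycles. □

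### 4.2 Time correlations

Let $V_l$, $l\in\mathbb Z$, be the stationary free history of one link variable. Its distribution is invariant under left and right multiplication by constant group elements and under complex conjugation. Hence

$$\mathbb E\big\{(V_l)_{ij}\overline{(V_{l'})_{i'j'}}\big\}=\frac1N\delta_{ii'}\delta_{jj'}\,g_{ll'},\tag{4.1}$$

where $g$ is real and symmetric. The correlation function of a staple is $g_{ll'}^3$.

**Lemma 4.2:** *For all finitely supported complex sequences $z_l$,*

$$C^{-1}\sum_l|z_l|^2\le\sum_{l,l'}g_{ll'}^3z_l\bar z_{l'}\le C\sum_l|z_l|^2.\tag{4.2}$$

*Proof:* Lemma 4.1 implies $|g_{ll'}|\le C\theta^{|l-l'|}$ and thus the upper bound.

The $V_l$ are unit vectors in the Hilbert space of random matrices with scalar product $N^{-1}\mathbb E\,\mathrm{tr}(X^\dagger Y)$. The Gram matrix of the tensors $V_l^{\otimes3}$ is $g^3_{ll'}$. Let $u_l$ be the component of $V_l$ orthogonal to all earlier $V_{l'}$, and $u_l'$ the component orthogonal to all later ones.

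The vectors $u_l\otimes u_l'\otimes V_l$ are mutually orthogonal, and each is orthogonal to $V_{l'}^{\otimes3}$ if $l'\neq l$. By Bessel's inequality, the sum in the middle of (4.2) is therefore at least

$$\sum_l\|u_l\|^2\|u_l'\|^2|z_l|^2.$$

These norms are periodic in $l$, so it suffices to show that they do not vanish.

In the first cycle $V_i=\mathrm e^{t_ip}V_0$, where $p$ is a non-degenerate Gaussian variable conditionally on the past. If $u_i=0$ for some $1\le i\le m$, a combination

$$\mathrm e^{t_ip}-\sum_{0<j<i}z_j\mathrm e^{t_jp}$$

would be independent of $p$. This is impossible already for diagonal $p$, because $t_0,\dots,t_i$ are distinct.

For $u_i'$, $0\le i<m$, write $V_i=\mathrm e^{(t_i-1)p}V_m$. The variable $V_m$ is independent of the sequence of momenta, so $p$ is again non-degenerate given $V_m$ and the later momenta. The same argument applies. □

### 4.3 Loss of memory

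From now on, $k$ denotes the least multiple of $2m$ exceeding $(\ln\beta)^2$. Note that $k^C\theta^k$ vanishes faster than any power of $\beta$.

**Lemma 4.3:** *Let $x_0$ be admissible, $\|\xi_0\|=1$ and $b_l=0$ for $l<k$. Let $x'_l$ be the process with the same couplings that starts from the stationary free distribution of $(p,U)$, with $\xi'_0=\xi_0$ and $r'_0=0$. The two processes can be coupled so that*

$$\mathbb E\big\{\|\xi_l-\xi_l'\|+\|r_l-r_l'\|+\|\chi\xi_l\|\big\}\le\beta^4L(x_0),\qquad k\le l\le3k.\tag{4.3}$$

*Here $\chi$ projects to the links within distance 1 of a link on which $(p,U)$ and $(p',U')$ differ at some step in this range.*

*Proof:* Couple the free histories link by link, maximally at step $k/2$, and use common random numbers afterwards. Let $\mathcal B$ be the set of links where the fields differ at step $k/2$.

Split $\xi_0=\xi^{\rm in}+\xi^{\rm out}$, where $\xi^{\rm in}$ is the restriction to the links within distance $5k$ of $\mathcal B$. Lemma 4.1 and eq. (3.3) imply

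$$\mathbb E\|\xi^{\rm in}\|^2\le Ck^5\theta^kL(x_0).\tag{4.4}$$

The contributions to $r_k$ and $r_k'$ from the initial value and from the steps $l<k/2$ have norm at most $C\theta^k$. Apart from these, $\xi^{\rm out}$ evolves identically in the two processes. Indeed, up to step $3k$ its support spreads by at most $2k+1$ units, while the fields differ only within distance $2k$ of $\mathcal B$. For the same reason, this common part is annihilated by $\chi$.

By linearity and Lemma 3.2, the curly bracket in (4.3) is thus at most $Ck(\|\xi^{\rm in}\|+\theta^k)$. The bound follows from (4.4), the Cauchy–Schwarz inequality and $L\ge1$. □

## 5. Growth rate at second order

In this section $(p_0,U_0)$ has the stationary free distribution, $r_0=0$, and $\xi_0=\xi$ is a fixed unit vector. All couplings are equal to $\beta$, and $n\ge2m$ is a multiple of $m$.

Second-order expansions of Lyapunov exponents about random isometries have been used before, notably in ref. [13]. A competition between stretching and projection terms, as in eq. (5.3) below, is familiar from isotropic stochastic flows [14]. Here gauge invariance determines the sign of the sum for every direction $\xi$.

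### 5.1 Expansion in the coupling

Let $V_l$ now denote the free history of the whole gauge field. Then

$$U_n=V_n\exp\{\beta X+\beta^2Y+\dots\},$$

where differentiation of (2.6) gives

$$X=-\sum_{l<n}K_lf(V_l),\qquad K_l=\alpha_l\sum_{j=l}^{n-1}\tau_j\,c_{l+1}\cdots c_j\,M_j.\tag{5.1}$$

The operator $K_l$ is evaluated in the free process. It is bounded by $C$, acts link by link, and on each link depends only on the history of that link. Define

$$\dot X=-\sum_{l<n}K_lA(V_l)\xi.\tag{5.2}$$

**Lemma 5.1:** *If $n\le\beta^{-1/2}$, then $\big|\mathbb E\ln\|\xi_n\|-\beta^2Q_n\big|\le C\beta^3n^C$, where*

$$Q_n=\mathbb E\Big\{\tfrac12\|\dot X\|^2-\tfrac12([\xi,X],\dot X)-(\xi,\dot X)^2\Big\}.\tag{5.3}$$

*Proof:* Lemma 3.2 bounds the Taylor remainder, so only the coefficients need to be found.

Replace $U_0$ by $U_0\mathrm e^{t\xi}$ and let a prime denote the $t$-derivative at $t=0$. The free history becomes $V_l\mathrm e^{t\xi}$. Up to an adjoint rotation on each link, $\xi_n=U_n^{-1}U_n'$ is therefore equal to

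$$\xi+\beta X'+\beta^2\big(Y'+\tfrac12[X,X']\big)+\dots$$

By the invariance of the Haar measure, the distributions of $X$ and $Y$ do not depend on $t$. Hence $\mathbb EX'=\mathbb EY'=0$. The first-order term in $\mathbb E\ln\|\xi_n\|$ thus vanishes, and the second-order coefficient is

$$\mathbb E\big\{\tfrac12\|X'\|^2+\tfrac12([\xi,X],X')-(\xi,X')^2\big\}.$$

Under the replacement, $K_l\to\mathrm{Ad}(\mathrm e^{-t\xi})K_l$. This shows that $X'=\dot X-[\xi,X]$, and (5.3) follows. □

### 5.2 Reduction to single plaquettes

By eq. (2.1), $X$ and $\dot X$ are sums of plaquette contributions $X^P$ and $\dot X^P$. These have mean zero and are uncorrelated for different plaquettes. To see this, multiply the history of a link belonging to only one of the plaquettes by a centre element, and average over the centre. The operators $K_l$ are not affected. Hence $Q_n=\sum_PQ^P_n$, where $Q_n^P$ is given by (5.3) with $X^P,\dot X^P$ in place of $X,\dot X$.

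Write the plaquette at the point $y_0$ in the $(\mu,\nu)$ plane as $U_1U_2U_3^{-1}U_4^{-1}$, where the links 1 and 4 start at $y_0$. The variation $\xi$ inserts a matrix $\eta_y$ at each corner $y$ of the loop:

$$\eta_{y_0}=0,\qquad\eta_{y_0+\hat\mu}=\xi_1,\qquad\eta_{y_0+\hat\mu+\hat\nu}=\xi_2-\xi_3,\qquad\eta_{y_0+\hat\nu}=-\xi_4.$$

Set

$$\mathcal E_P=\sum_y|\eta_y|^2=|\xi_1|^2+|\xi_2-\xi_3|^2+|\xi_4|^2,\qquad \ell_P=\sum_{e\in P}|\xi_e|\le2.\tag{5.4}$$

Every link is of type 1 or 4 in three plaquettes and of type 2 or 3 in three others. Consequently

$$3\le\sum_P\mathcal E_P\le9.\tag{5.5}$$

For $e\in P$ and $u\in\mathfrak{su}(N)$,

$$(u,X_e^P)=\mathrm{Re}\sum_l\mathrm{tr}(B_lW_l),\qquad B_l=\frac1N(K_{l,e}^{\,t}u)V_{l,e}.\tag{5.6}$$

The staple $W_l$ is independent of the history of $e$. Equation (4.1) shows that the average over the staple of the product of two such sums, with coefficients $B_l$ and $\tilde B_l$, is

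$$\nu_N\,\mathrm{Re}\sum_{l,l'}g_{ll'}^3\,\mathrm{tr}(B_l\tilde B_{l'}^\dagger).\tag{5.7}$$

If $N\ge3$, then $\nu_N=1/(2N)$, since the average of $W_l\otimes W_{l'}$ vanishes by centre symmetry. If $N=2$, all matrices that occur are real quaternions. Their traces are then real and $\nu_2=\frac12$.

The distribution of the free histories is invariant under time-independent gauge transformations. These rotate $X_e^P$ at the end point of $e$, and $\eta_y$ at $y$. On $\mathfrak{su}(N)$ there is no non-zero invariant linear form, and all invariant bilinear forms are multiples of the scalar product. In particular,

$$\mathbb E(u,X_e^P)^2=s|u|^2,\tag{5.8}$$

where $s$ depends on $n$ but, by (5.7), not on $e$ or $P$.

**Lemma 5.2:** *With $C_F=(N^2-1)/(2N)$,*

$$\mathbb E\|\dot X^P\|^2=4C_F\,s\,\mathcal E_P,\tag{5.9}$$

$$\big|\mathbb E([\xi,X^P],\dot X^P)\big|\le(NC_F)^{1/2}s\,\mathcal E_P,\tag{5.10}$$

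$$\mathbb E(\xi,\dot X^P)^2\le\frac{N-1}{2N}\,\ell_P^2\,s\,\mathcal E_P.\tag{5.11}$$

*Proof:* Write $\dot X^P_e=\sum_y\dot X_{e,y}$, where $\dot X_{e,y}$ is obtained from (5.6) by inserting $\pm\eta_y$ in the staple at the corner $y$. The sign is $+$ for $e=1,2$ and $-$ for $e=3,4$.

At the two ends of the staple, the insertion replaces $B_l$ by $\pm B_l\eta_y$ or $\pm\eta_yB_l$. At an interior corner it multiplies the second moment by $\mathrm{tr}(\eta_y^\dagger\eta_y)/N$, as follows from (4.1). Since $g^3$ is a positive kernel, in all cases

$$\mathbb E(u,\dot X_{e,y})^2=s|u|^2\,\mathrm{tr}(\rho\,\eta_y^\dagger\eta_y)\tag{5.12}$$

for some non-negative matrix $\rho$ of unit trace that does not depend on $\eta_y$.

By gauge invariance, $\mathbb E(\dot X_{e,y},\dot X_{e,y'})$ vanishes if $y\ne y'$ and is proportional to $|\eta_y|^2$ if $y=y'$. Summing (5.12) over orthonormal bases of both $u$ and $\eta_y$, and using $\sum_aT^{a\dagger}T^a=C_F$, the constant is found to be $C_Fs$. Summation over the four links gives (5.9).

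Gauge invariance likewise shows that $\mathbb E([\xi_e,X^P_e],\dot X_{e,y})$ vanishes unless $y$ is the end point of $e$. In that case it equals $\omega(\xi_e,\pm\eta_y)$, where $\omega$ is the same for all links by (5.7). The sum over the links is

$$\omega\big\{|\xi_1|^2+(\xi_2,\xi_2-\xi_3)+(\xi_3,\xi_3-\xi_2)+|\xi_4|^2\big\}=\omega\,\mathcal E_P.$$

Equation (5.8) implies $\mathbb E|[u,X_e^P]|^2=Ns|u|^2$. The Cauchy–Schwarz inequality then gives $|\omega|\le(NC_F)^{1/2}s$, which proves (5.10).

At fixed $e$, the variables $(\xi_e,\dot X_{e,y})$ at two different corners are uncorrelated. One of the corners is not the end point of $e$, and the product can be averaged over the gauge transformations there. Since $\eta_y$ is traceless and anti-Hermitian,

$$\eta_y^\dagger\eta_y\le\frac{N-1}{2N}|\eta_y|^2.$$

Equation (5.12) therefore implies

$$\mathbb E(\xi_e,\dot X^P_e)^2\le\frac{N-1}{2N}\,s\,|\xi_e|^2\mathcal E_P.$$

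The triangle inequality in $L^2$ now yields (5.11). □

### 5.3 Positivity

**Lemma 5.3:** *For all $N\ge2$ and all unit vectors $\xi$, $\ \frac14s\le Q_n\le Cs$.*

*Proof:* The upper bound follows from Lemma 5.2 and (5.5). The same lemma gives

$$Q_n\ge s\sum_P\mathcal E_P\,\varphi(\ell_P^2),\qquad \varphi(z)=\frac{N^2-1}{N}-\Big(\frac{N^2-1}{8}\Big)^{1/2}-\frac{N-1}{2N}\,z.\tag{5.13}$$

If $N\ge3$, then $\varphi(\ell_P^2)\ge\varphi(4)\ge\frac13$, and so $Q_n\ge s$.

If $N=2$, one has $\varphi(\frac52)>\frac14$ and $\varphi(4)>-\frac18$. Two plaquettes share at most one link, so that $\ell_P+\ell_{P'}\le\sqrt{10}$ by the Cauchy–Schwarz inequality. At most one plaquette can thus have $\ell_P^2>\frac52$. If there is none, $Q_n\ge\frac34s$.

Otherwise the exceptional plaquette has $\mathcal E_P\le2$. The terms $|\xi_1|^2+|\xi_4|^2$ of the other plaquettes add up to at least 2. Hence $Q_n\ge s(\frac24-\frac28)$. □

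**Lemma 5.4:** *The variance $s$ satisfies $C^{-1}n\le s\le Cn$.*

*Proof:* Equations (5.6)–(5.8) and Lemma 4.2 show that $s$ is bounded above and below by constant multiples of $\sum_{l<n}\mathbb E\|K_{l,e}\|^2$. The upper bound follows.

If $l+m<n$,

$$K_l-cK_{l+m}=\alpha_l\sum_{j=l}^{l+m-1}\tau_j\,c_{l+1}\cdots c_j\,M_j.\tag{5.14}$$

On a given link, the right-hand side depends continuously on $V_{l,e}$ and on the momenta in two successive cycles. At vanishing momenta, and for $l=i\bmod m$, it equals $\alpha_i\{1-(1-c)t_i\}\mathrm{Ad}(V_{l,e}^{-1})$. By (2.4),

$$\sum_{i=0}^{m-1}\alpha_i\{1-(1-c)t_i\}=\tfrac12\epsilon^2(1+c)>0.$$

For at least one $i$, the operator (5.14) thus has a positive mean square norm on each link. This norm is the same for all $l=i\bmod m$. Summation over these $l$ gives the lower bound. □

## 6. Long-time behaviour

In an actual simulation, $\xi$ is correlated with the fields, and these do not have the free distribution. It remains to be shown that the result of sect. 5 nevertheless controls the growth.

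### 6.1 Averaging

Let $D_j=\ln\big(\|\xi_{(j+1)k}\|/\|\xi_{jk}\|\big)$. Define $h(\xi_0)$ to be the expectation value of $D_2$ in the process $x_l'$ of Lemma 4.3, with $b_l=\beta$ for $l\ge k$.

By Lemmas 5.3 and 5.4 there is an integer $j_0\ge3$, independent of $\beta$, $\xi$ and the lattice, such that

$$k\le Q_{j_0k}-Q_{2k}\le Ck.\tag{6.1}$$

**Lemma 6.1:** *Let all couplings be equal to $\beta$, and let $x_0$ be admissible with $\|\xi_0\|=1$. Then*

$$|\mathbb ED_j-h(\xi_0)|\le\beta^{5/2}L(x_0),\qquad 2\le j\le j_0.\tag{6.2}$$

*Proof:* Let $\Phi(b,b')$ be the expectation value of $D_j$ when the coupling is $b$ in the first $(j-1)k$ steps and $b'$ afterwards. Clearly $\Phi(b,0)=0$. By Lemma 3.2, $|\partial_b\partial_{b'}^2\Phi|\le Ck^C$, and thus

$$\Phi(\beta,\beta)-\Phi(0,\beta)=\beta\{\partial_{b'}\Phi(\beta,0)-\partial_{b'}\Phi(0,0)\}+\mathrm O(\beta^3k^C).\tag{6.3}$$

With $\xi_*=\xi_{(j-1)k}$, the derivatives on the right are

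$$\partial_{b'}\Phi(b,0)=\mathbb E\sum_{l=jk}^{(j+1)k-1}\tau_l\,\frac{(\xi_*,M_lr_{l+1})}{\|\xi_*\|^2},\tag{6.4}$$

where the evolution after step $(j-1)k$ is free.

Condition on the state at that step and apply Lemma 4.3. In the comparison process, each term in (6.4) is a combination of expressions $(\xi_*,M_lA(V_{l'})\xi_*)$. These have mean zero by centre symmetry. The operators $M_l$ of the two processes agree outside the range of $\chi$, so that (4.3) bounds the error. Together with Lemma 3.1, this gives

$$|\partial_{b'}\Phi(b,0)|\le Ck\beta^4L(x_0).$$

In the process that defines $\Phi(0,\beta)$, the vector $\xi$ is constant up to step $(j-1)k$. Conditioning on the state at step $(j-2)k$, Lemmas 4.3 and 3.1 show that

$$|\Phi(0,\beta)-h(\xi_0)|\le C\beta^4L(x_0).$$

These estimates imply (6.2) at small $\beta$. □

**Lemma 6.2:** *For all unit vectors $\xi$, $\ C^{-1}\beta^2k\le h(\xi)\le C\beta^2k$.*

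*Proof:* Take the initial distribution of sect. 5, for which $\mathbb EL(x_0)\le C$. Summing (6.2) over $2\le j<j_0$ and using Lemma 5.1, one obtains

$$(j_0-2)h(\xi)=\beta^2(Q_{j_0k}-Q_{2k})+\mathrm O(\beta^{5/2}).$$

The lemma follows from (6.1). □

### 6.2 Proof of parts (a) and (b) of the theorem

Start from an admissible state. Let $\mathcal F_j$ be the history up to step $jk$ and set $L_j=L(x_{jk})$. The preceding lemmas show that

$$C^{-1}\beta^2k-\beta^{5/2}L_j\le\mathbb E(D_{j+2}\,|\,\mathcal F_j)\le C\beta^2k+\beta^{5/2}L_j.\tag{6.5}$$

On any given lattice the momenta, and hence the $L_j$, have second moments bounded uniformly in time. The strong law of large numbers thus applies to the martingale differences $L_{j+1}-\mathbb E(L_{j+1}|\mathcal F_j)$. Lemma 3.1 then implies that, almost surely,

$$\limsup_{n\to\infty}\frac1n\sum_{j<n}L_j\le C,\tag{6.6}$$

where $C$ does not depend on the lattice.

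The variables $D_{j+2}-\mathbb E(D_{j+2}|\mathcal F_j)$ are bounded and form martingale differences in each residue class of $j$ modulo 3. Their averages therefore tend to zero. By (6.5),(6.6), the averages of the $D_j$ are asymptotically between two positive constant multiples of $\beta^2k$.

This proves (2.5), since $\|\mathcal J_nv\|$ is comparable to $\|\xi_{nm}\|$. The admissible vectors span the tangent space, so the bounds also hold for $\|\mathcal J_n\|$.

For part (b), consider the bounded function

$$G(x)=\|\xi\|^{-2}\sum_P(\delta\,\mathrm{Re\,tr}\,U_P)^2.$$

If $U$ is Haar distributed, the insertions at different corners of a plaquette are uncorrelated. For a unit vector $\xi$, the mean of $G$ is then

$$\tfrac12\nu_N\sum_P\mathcal E_P\ge\tfrac32\nu_N.$$

Setting the coupling to zero during $k$ steps changes $G(x_k)$ by at most $C\beta k^C$, by Lemma 3.2. Lemma 4.3 therefore gives

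$$\mathbb E\big(G(x_{(j+1)k})\,\big|\,\mathcal F_j\big)\ge\nu_N-C\beta^4L_j.$$

The martingale argument and (6.6) now show that $G\ge\frac12\nu_N$ infinitely often. Together with (2.5), this proves (b). □

### 6.3 Proof of part (c)

Write $\tilde U=U\mathrm e^{\tilde\xi}$ and $\tilde p=p+\beta\tilde r$, choosing $\tilde\xi_e$ measurably and of minimal norm. The metric on the group is bi-invariant, the exponential function does not increase distances and $f$ is a local Lipschitz function. The pair $(\tilde\xi,\tilde r)$ therefore satisfies the inequalities (3.1), however far apart the runs are.

Subsections 3.1 and 3.2 used no other property of $(\xi,r)$. If $R$ is chosen large enough, $(\tilde\xi,\tilde r)$ is thus admissible initially and after every cycle. The associated values $\tilde L_j$ of the Lyapunov function satisfy (6.6).

At step $jk$, start the linear recursion (2.7) from $(\tilde\xi_{jk},\tilde r_{jk})$. Let $\hat D_j$ be the growth of $\ln\|\xi\|$ between steps $(j+2)k$ and $(j+3)k$ in this recursion. These variables are bounded and $\mathcal F_{j+3}$-measurable, and they satisfy (6.5) with $\tilde L_j$ in place of $L_j$. As before, almost surely,

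$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\hat D_j\ge C^{-1}\beta^2k.\tag{6.7}$$

Now suppose that $\|\tilde\xi\|_\infty<\beta^3$ after all sufficiently late cycles. The bounds (3.2) also hold in the maximum norm. Eventually, therefore, $\|\tilde\xi\|_\infty+\|\tilde r\|_\infty\le C\beta^3$ at all steps.

By Taylor's formula, $(\tilde\xi,\tilde r)$ then satisfies (2.7) up to errors of norm at most $C\beta^3\|\tilde\xi\|$ per step. Lemma 3.2 implies

$$\Big|\ln\frac{\|\tilde\xi_{(j+3)k}\|}{\|\tilde\xi_{(j+2)k}\|}-\hat D_j\Big|\le Ck^2\beta^3$$

for all large $j$. In view of (6.7), $\|\tilde\xi\|$ would tend to infinity, which is impossible on a finite lattice. □

### 6.4 Remarks

At fixed $\epsilon$ and finite $\gamma$, the step-size condition of ref. [3] is satisfied at small $\beta$. The theorem thus describes a regime where the distribution of the fields converges, while individual runs remain sensitive to their initial state. The case $\gamma=\infty$ includes the discretized Langevin algorithm and the HMC algorithm without accept-reject step.

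Derivatives of a run with respect to a parameter of the action satisfy (2.7) with a source term. Two solutions whose initial values differ by a variation of the gauge field separate exponentially, so they cannot both converge in distribution. In this sense the theorem confirms, at small $\beta$, the expectation stated in ref. [9].

The threshold $\beta_0$ has not been estimated, and the argument does not reach the couplings used in QCD simulations. It also does not cover dynamical quarks or the accept-reject step.
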